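# On the Maximal Order of Parallel Noor–Waseem-like Methods for Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** One step of the Noor–Waseem method uses one residual and three Jacobians, the last two of which can be evaluated simultaneously. We study how the maximal order of a method depends on the number $k$ of evaluations following the first residual, the number $R$ of parallel rounds, and the number $d$ of unknowns. Methods are deterministic and without memory, with Borel rules and exact arithmetic. Order is measured at simple zeros of smooth maps. For fixed $d,R$ and $k\to\infty$, the maximal order is asymptotic to $(d\cdot d!\,k/R)^{R/d}$. If only Jacobians may follow the residual, the same law holds for $R<d$, and order $(2-o(1))k$ is attainable if and only if $R\ge d+1$. For $d>k$ the order is at most $2^R$. In Banach spaces we construct one-residual methods of every integer order $p\ge3$ with $\lceil\log_2p\rceil$ rounds and $p/2+O(\sqrt p)$ derivative evaluations. Among one-residual methods valid in all dimensions, the first count is optimal and the second is asymptotically optimal. With only a Lipschitz first derivative, these methods converge under a Kantorovich-type criterion whose constant tends to $1/2$ as $p\to\infty$.

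**Keywords:** nonlinear equation; maximal order; parallel method; Radau quadrature; semi-local convergence

**MSC:** 65H10; 65J15; 65Y05; 65Y20

## 1. Introduction

We consider the approximation of a solution $\chi^*$ of

$$G(x)=0,\tag{1}$$

where $G:B\subseteq T_1\to T_2$ is Fréchet differentiable, $T_1,T_2$ are real Banach spaces and $B$ is open. The solution is called simple if $G'(\chi^*)$ is invertible. The third order method of Noor and Waseem [1] is

$$y_t=x_t-G'(x_t)^{-1}G(x_t),\qquad x_{t+1}=x_t-4A_t^{-1}G(x_t),\tag{2}$$

with $A_t=3G'\big(\frac{2x_t+y_t}{3}\big)+G'(y_t)$. Argyros, Jaiswal, Saxena and Argyros [2] studied its semi-local convergence using conditions on $G'$ alone, with a view to doing the same for other high order methods.

Method (2) computes the residual only once. Its derivatives are evaluated in two rounds: first $G'(x_t)$, and then the other two together. A more accurate quadrature rule in place of $A_t/4$ does not raise the order [3]. However, the same data give order four if the second substep is replaced by

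$$x_{t+1}=y_t-G'(y_t)^{-1}\Big[G(x_t)+\tfrac14A_t(y_t-x_t)\Big].\tag{3}$$

This leads to our question. What order can be obtained from one residual and $k$ Jacobians evaluated in $R$ rounds?

For one unknown, Jarratt [4] obtained order four with $k=2$. Brent [5] obtained order $2k$ for every $k$, evaluating the derivatives one after another; see [6] for scalar optimality. Limits on parallel scalar iterations go back to Winograd [7]. Recently, Colbrook [8] proved the scalar Kung–Traub conjecture, with a parallel version that agrees with an earlier bound of Casulli and Trigiante. For systems, Castro Marín [9] bounds the order in terms of the numbers of function values and Jacobians. To our knowledge, the joint dependence on dimension and rounds has not been determined.

Put $\beta=d\cdot d!$. We prove that, on $\mathbb R^d$ with $d,R$ fixed and $k\to\infty$, the maximal order of a one-residual method is

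$$\begin{cases}(1+o(1))\,(\beta k/R)^{R/d}, & R<d,\\ \text{between } c_dk \text{ and } c_d'k,\ \text{ where } 0<c_d<c_d'<2, & R=d,\\ (2-o(1))\,k, & R>d.\end{cases}$$

Thus $d+1$ rounds are necessary and sufficient for Brent's rate of two orders per derivative. If further residuals are allowed, the first formula holds for every $R$. The upper bounds cover all deterministic methods with Borel rules, even when the error constant depends arbitrarily on $G$. We also treat the case $d>k$, and give Banach space methods with a semi-local analysis that, as in [2], uses only the first derivative.

Several tools come from earlier work. Perturbations that a method cannot detect are the basis of Woźniakowski's theory of maximal order [10]. Gaussian conditioning on adaptive information is standard in average-case complexity [11]. The limited value of parallel queries in high dimension is familiar from convex optimization [12]. The constant $\beta$ is attained through the Alexander–Hirschowitz theorem [13], combined with a dilation argument in the spirit of [14].

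Section 2 contains the model and auxiliary results. The methods are constructed in Section 3, and the maximal order is studied in Section 4. Section 5 treats semi-local convergence. Examples and conclusions follow in Sections 6 and 7.

## 2. Quadrature Rules and Interpolation Nodes

We first specify the methods under consideration.

**Definition 1.** *A method on $\mathbb R^d$ with schedule $(k_1,\dots,k_R)$ receives $x$ and $G(x)$. In round $j$ it makes $k_j\ge0$ queries, each asking for either $G(y)$ or $G'(y)$ at some point $y$. The types and points of these queries are Borel functions of $x$, $G(x)$ and the answers from earlier rounds. The output $M(G,x)$ is a Borel function of all the data. The method is one-residual if every query asks for $G'$.*

*The method has order $p$ if, for every polynomial map $G:\mathbb R^d\to\mathbb R^d$ and every simple zero $\chi^*$ of $G$,*

$$\|M(G,x)-\chi^*\|=O(\|x-\chi^*\|^p)\qquad(x\to\chi^*).$$

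*The constant and the neighborhood may depend on $G$ and $\chi^*$.*

Let $P_d(k,R)$ be the supremum of the orders of methods with $k_1+\dots+k_R\le k$. Let $J_d(k,R)$ be the same supremum over one-residual methods. Both are nondecreasing in $k$ and $R$.

Testing only polynomial maps strengthens the upper bounds. Our constructions attain their orders for all $C^\infty$ maps. To make them defined for all data, we let them return $x$ whenever a required inverse does not exist.

The $m$-point right Radau rule has nodes $0<c_1<\dots<c_m=1$ and positive weights $w_i$. It integrates polynomials of degree at most $2m-2$ exactly over $[0,1]$ [15]. Define

$$I_m(y,z)=\sum_{i=1}^m w_i\,G'(y+c_i(z-y))(z-y).$$

In particular, $I_2(x_t,y_t)=\frac14A_t(y_t-x_t)$.

**Lemma 1.** *Let the segment $[y,z]$ lie in $B$.*

*(i) If $G$ is of class $C^{2m}$ and $\|G^{(2m)}\|\le K$ on $[y,z]$, then*

$$\|G(z)-G(y)-I_m(y,z)\|\le 2K\|z-y\|^{2m}.$$

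*(ii) Let $m\ge2$, let $\Gamma:T_2\to T_1$ be bounded and linear, and let $\Gamma G'$ be $\kappa$-Lipschitz on $[y,z]$. Then*

$$\|\Gamma(I_m(y,z)-G'(y)(z-y))\|\le\frac\kappa2\|z-y\|^2,\tag{4}$$

$$\|\Gamma(G(z)-G(y)-I_m(y,z))\|\le\frac{\pi\kappa}{3m}\|z-y\|^2.\tag{5}$$

**Proof.** Set $f(\theta)=G'(y+\theta(z-y))(z-y)$. The quadrature error is at most twice the uniform distance from $f$ to the polynomials of degree at most $2m-2$. Taylor's formula gives (i). Estimate (4) follows from $\sum w_ic_i=1/2$.

By Jackson's theorem [16], a real $L$-Lipschitz function on $[0,1]$ is within $\pi L/(4(n+1))$ of a polynomial of degree at most $n$. Apply this to $\varphi(\Gamma f)$ for each functional $\varphi$ of norm one, with $L=\kappa\|z-y\|^2$ and $n=2m-2$. Since $2(2m-1)\ge3m$, we obtain (5). $\square$

A gradient imposes $d$ linear conditions on a polynomial. The next lemma shows that asymptotically none of them need be wasted.

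**Lemma 2.** *For all $d,n\ge1$ there is a set $Y_n$ in the unit ball of $\mathbb R^d$, with*

$$\#Y_n\le n^d/\beta+C_d\,n^{d-1},$$

*such that every real polynomial of degree at most $n$ whose gradient vanishes on $Y_n$ is constant.*

**Proof.** The homogeneous polynomials of degree $j\ge1$ form a space $\mathcal H_j$ of dimension $h_j=\binom{j+d-1}{d-1}$. We use the following case of the Alexander–Hirschowitz theorem [13]. For $d\ge2$ and $j\ge5$, the complex forms of degree $j$ whose gradients vanish at $s$ general points of $\mathbb C^d$ form a space of dimension $\max\{0,h_j-sd\}$.

This rank condition is the nonvanishing of a polynomial in the points, so the points can be chosen real. Hence the gradients at $\lceil h_j/d\rceil$ real points determine an element of $\mathcal H_j$. If $j\le4$ or $d=1$, then $h_j$ points suffice by elementary linear algebra. For $1\le j\le n$, call these points the $j$th group. Since $\sum_{j\le n}h_j=\binom{n+d}{d}-1$, the total number of points satisfies the stated bound.

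From group $i$, select $h_i$ evaluations of first partial derivatives that form a basis of the dual of $\mathcal H_i$. Now dilate group $i$ by $\tau^i$. The selected evaluations, acting on $\mathcal H_1\oplus\dots\oplus\mathcal H_n$, have a square matrix with blocks $\tau^{i(j-1)}N_{ij}$, where every $N_{jj}$ is invertible.

Each term of the determinant matches rows, with labels $i$, to columns, with labels $j$. The two lists of labels agree as multisets. The exponent of $\tau$ in such a term is therefore

$$\sum i(j-1)=\sum i(i-1)-\tfrac12\sum(i-j)^2.$$

It is largest exactly for the matchings that preserve all blocks. So the leading coefficient of the determinant is $\prod_j\det N_{jj}\ne0$, and the matrix is invertible for some real $\tau$. A final common dilation moves all points into the unit ball. $\square$

**Lemma 3.** *Let $G$ be a $C^\infty$ map on a neighborhood of a simple zero $\chi^*\in\mathbb R^d$. Suppose that we know $h>0$ and vectors $z,r$ with*

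$$z-\chi^*=O(h),\qquad r-G(z)=O(h^{n+1})\qquad(h\to0).$$

*Then a point $z^+=\chi^*+O(h^{n+1})$ can be computed from $h,z,r$ and the Jacobians $G'(z+hy)$, $y\in Y_n$.*

**Proof.** Put $f(u)=(G(z+hu)-G(z))/h$, so that $f'(y)=G'(z+hy)$. Its Taylor polynomial $T$ of degree $n$ at zero satisfies $f-T=O(h^n)$ in the $C^1$ norm on bounded sets.

By Lemma 2, evaluation of gradients on $Y_n$ has a linear left inverse on the polynomials of degree at most $n$ without constant term. Applying this fixed left inverse to the data, component by component, gives a polynomial map $S=T+O(h^n)$. Set $H(y)=r+hS((y-z)/h)$. For $y-z=O(h)$ we have

$$H(y)=G(y)+O(h^{n+1}),\qquad H'(z)=G'(\chi^*)+O(h).$$

Starting from $y_0=z$, compute $y_{i+1}=y_i-H'(z)^{-1}H(y_i)$. Then

$$\|y_{i+1}-\chi^*\|=O(h\|y_i-\chi^*\|)+O(h^{n+1}).$$

Thus $z^+=y_n$ has the required accuracy. $\square$

## 3. Local Convergence

The first construction is for finite dimension.

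**Theorem 1.** *Fix $d,R\ge1$. For every $n\ge1$ there are methods on $\mathbb R^d$ with $R$ rounds and order $(n+1)^R$ at simple zeros of $C^\infty$ maps, of the following two kinds:*

*(i) a method with at most $Rn^d/\beta+O(n^{d-1})$ queries;*

*(ii) a one-residual method with at most $Rn^d/\beta+n^R/2+O(n^{d-1}+n^{R-1})$ queries.*

**Proof.** Let $\varepsilon=\|G(x)\|$, which is comparable to $\|x-\chi^*\|$ near $\chi^*$. If $\varepsilon=0$, return $x$. Otherwise put $z_0=x$ and $q_j=(n+1)^j$.

Suppose $z_{j-1}-\chi^*=O(\varepsilon^{q_{j-1}})$. In round $j$, apply Lemma 3 with $z=z_{j-1}$ and $h=\varepsilon^{q_{j-1}}$. For $j=1$ take $r=G(x)$. For $j\ge2$, in case (i) query $r=G(z_{j-1})$, and in case (ii) take

$$r=G(x)+I_{\lceil q_j/2\rceil}(x,z_{j-1}).$$

By Lemma 1(i), $r-G(z_{j-1})=O(\varepsilon^{q_j})=O(h^{n+1})$. All query points are known at the start of the round. We obtain $z_j=\chi^*+O(\varepsilon^{q_j})$, and return $z_R$.

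The numbers of queries are $R\,\#Y_n+R-1$ and $R\,\#Y_n+\sum_{j=2}^R\lceil q_j/2\rceil$, respectively. Lemma 2 completes the proof. $\square$

The second construction extends (3) and works in any Banach space. Fix integers $p\ge3$ and $\nu\ge2$, and put $R=\lceil\log_2p\rceil$ and $a=\lfloor R/2\rfloor$. For $1\le j\le R-1$ let

$$m_j=\begin{cases}\max\{\nu,2^{a-j}\},&j<a,\\ \max\{\nu,\lceil p/2\rceil\},&j=a,\\ \max\{\nu,\lceil p/2^j\rceil\},&j>a.\end{cases}$$

One step from $x_t$ starts with $z_0=x_t$ and $r_0=G(x_t)$, and is defined by

$$\begin{aligned}z_{j+1}&=z_j-G'(z_j)^{-1}r_j &&(0\le j<R),\\ r_j&=r_{j-1}+I_{m_j}(z_{j-1},z_j) &&(1\le j<R,\ j\ne a),\\ r_a&=r_0+I_{m_a}(z_0,z_a),\\ x_{t+1}&=z_R.\end{aligned}\tag{6}$$

The first $a$ substeps are a cheap predictor. The expensive quadrature is used once, and the segments after it are short. For $p=4$ and $\nu=2$, method (6) is (3).

**Theorem 2.** *One step of (6) uses one residual, $\lceil\log_2p\rceil$ rounds and at most*

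$$p/2+3\sqrt p+\nu\lceil\log_2p\rceil$$

*evaluations of $G'$. If $G$ is $C^\infty$ near a simple zero $\chi^*$, then $\|x_{t+1}-\chi^*\|=O(\|x_t-\chi^*\|^p)$ as $x_t\to\chi^*$.*

**Proof.** Round 1 evaluates $G'(z_0)$. Round $j+1$ evaluates the $m_j$ derivatives needed for $r_j$. These include $G'(z_j)$, because the last Radau node is 1. Since $\sqrt{p/2}\le2^a\le\sqrt{2p}$,

$$1+\sum_{j=1}^{R-1} m_j\le 2^a+\frac p2+\frac p{2^a}+\nu R\le\frac p2+3\sqrt p+\nu R.$$

Let $e=\|z_0-\chi^*\|$. We show by induction that, for $j<R$,

$$z_j-\chi^*=O(e^{2^j}),\qquad r_j-G(z_j)=\begin{cases}O(e^{2^a}),&j<a,\\O(e^p),&j\ge a.\end{cases}\tag{7}$$

This is clear for $j=0$. The usual estimate for a Newton step gives

$$\|z_{j+1}-\chi^*\|=O\big(\|z_j-\chi^*\|^2+\|r_j-G(z_j)\|\big).\tag{8}$$

As $2^{R-1}<p$, this yields the first part of (7) at the next index. For $j\ne a$, the segment $[z_{j-1},z_j]$ has length $O(e^{2^{j-1}})$. By Lemma 1(i), it adds an error $O(e^{2^jm_j})$ to $r_j$. For $j=a$, the entire error is $O(e^{2m_a})$. The choice of $m_j$ gives the second part of (7).

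Finally, (8) with $j=R-1$ and $2^R\ge p$ gives $z_R-\chi^*=O(e^p)$. $\square$

## 4. Maximal Order

Fix a method on $\mathbb R^d$ with schedule $(k_1,\dots,k_R)$ and order $p>0$. Up to the end of Theorem 3, put

$$k=\sum_j k_j,\qquad n_j=\lfloor(\beta k_j)^{1/d}\rfloor,\qquad D=2+2k+2\sum_j n_j.$$

We test the method on a random polynomial equation. Write $\|\cdot\|_c$ for the Euclidean norm of the coefficients. Let $V$ be the space of real polynomials on $\mathbb R^d$ of degree at most $D$ without constant term. Choose independent standard Gaussian elements $x\in\mathbb R^d$ and $\Phi\in V^d$. For $\varepsilon>0$, run the method from $x$ on

$$G_\varepsilon(y)=\Phi(y-x)-\varepsilon e_1,$$

where $e_1$ is the first coordinate vector. The initial residual is $-\varepsilon e_1$, so it reveals nothing about $\Phi$. All constants below are independent of $\varepsilon$.

Let $\alpha$ be the solution of $\Phi(\alpha)=\varepsilon e_1$ with $\|\alpha\|\le\sqrt\varepsilon$, if there is exactly one. Otherwise put $\alpha=0$. The events

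$$E_K=\{\|\Phi\|_c\le K,\ \|\Phi'(0)^{-1}\|\le K\}$$

have probability tending to one as $K\to\infty$. There are $\rho\in(0,1]$ and $C_1$, depending on $K$, such that on $E_K$ we have $\|\Phi'(u)-\Phi'(0)\|\le1/(2K)$ for $\|u\|\le\rho$, and

$$\frac{\|u-u'\|}{2K}\le\|\Phi(u)-\Phi(u')\|\le C_1\|u-u'\|\qquad(\|u\|,\|u'\|\le\rho).\tag{9}$$

We call $\varepsilon$ small if $2K\varepsilon\le\sqrt\varepsilon\le\rho$. In that case, on $E_K$, the contraction principle shows that $x+\alpha$ is a simple zero of $G_\varepsilon$ and $\|\alpha\|\le2K\varepsilon$. Moreover, the first coordinate of $\alpha$ satisfies

$$\alpha_1/\varepsilon\to(\Phi'(0)^{-1})_{11}\ne0\quad\text{almost surely as }\varepsilon\to0.\tag{10}$$

Write each query point as $x+u$, and call $u$ its node. Let $\mathcal D_j$ consist of $x$ and the answers from the first $j$ rounds. Call $g\in V$ *$j$-invisible* if, in these rounds, $g$ vanishes at the node of each value query and $\nabla g$ vanishes at the node of each Jacobian query. Such polynomials form a subspace $V_j$.

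Given $\mathcal D_j$, the map $\Phi$ is a known polynomial map plus a standard Gaussian element of $V_j^d$. This follows by induction: given $\mathcal D_{j-1}$, round $j$ applies the same fixed linear functionals to each component of $\Phi$.

The next lemma says that an invisible polynomial keeps the solution away from any algebraic hypersurface that can be chosen from the data.

**Lemma 4.** *Let $g$ and $Q$ be polynomials that are Borel functions of $\mathcal D_j$. Suppose that $g$ is $j$-invisible, $\|g\|_c\le C_0$, $\|Q\|_c=1$ and $\deg Q\le n$, where $n\ge1$. Then, for small $\varepsilon$ and all $\delta>0$,*

$$\mathbb P\big(E_K\cap\{|Q(\alpha)|<\delta|g(\alpha)|^n\}\big)\le C\delta^{1/n},\tag{11}$$

*where $C$ depends only on $K,C_0,d,D,n$.*

**Proof.** Condition on $\mathcal D_j$. The event is empty if $g=0$. Otherwise, after changing $\delta$ by a factor at most $C_0^n$, we may assume $\|g\|_c=1$. Write $\Phi=\Phi_v=\Psi+vg$, where $v\in\mathbb R^d$ is standard Gaussian and independent of $\Psi$. Condition also on $\Psi$.

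Let $A$ be the set of $v$ for which the event in (11) holds. It lies in the ball of radius $K$. It suffices to bound its volume, and we may assume that it has at least two points.

Let $v\ne v'$ in $A$ have solutions $\alpha,\alpha'$. Then $g(\alpha)$ and $g(\alpha')$ are nonzero, and

$$\Phi_v(\alpha)-\Phi_v(\alpha')=(v'-v)g(\alpha').$$

By (9),

$$\frac{\|\alpha-\alpha'\|}{2K}\le\|v-v'\|\,|g(\alpha')|\le C_1\|\alpha-\alpha'\|.$$

The same inequalities hold with $g(\alpha)$ in place of $g(\alpha')$. Hence all values $|g(\alpha)|$, $v\in A$, are within a fixed factor of one number $b$, with $0<b\le C$. It follows that

$$cb\|v-v'\|\le\|\alpha-\alpha'\|\le Cb\|v-v'\|.$$

Thus $\alpha(A)$ lies in a ball $U$ of radius $Cb$ whose center is in the unit ball. More precisely, it lies in $S=\{u\in U:|Q(u)|\le C\delta b^n\}$, and $\operatorname{vol}A\le Cb^{-d}\operatorname{vol}S$.

Translating and dilating $U$ to the unit ball, and using equivalence of norms on polynomials, gives $\sup_U|Q|\ge cb^n$. The Brudnyi–Ganzburg inequality [17] states that, for a subset $S$ of positive measure of a convex body $U\subset\mathbb R^d$ and $\deg Q\le n$,

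$$\sup_U|Q|\le\Big(\frac{4d\operatorname{vol}U}{\operatorname{vol}S}\Big)^n\sup_S|Q|.$$

Therefore $\operatorname{vol}S\le C\delta^{1/n}b^d$, and $\operatorname{vol}A\le C\delta^{1/n}$. $\square$

We now connect the random equation with Definition 1, in which $G$ is fixed.

**Lemma 5.** *Let $g$ be an $R$-invisible Borel function of $\mathcal D_R$ with $\|g\|_c\le C_0$. If, for some $c>0$,*

$$\liminf_{\varepsilon\to0}\mathbb P(|g(\alpha)|\ge c\varepsilon^s)>0,$$

*then $p\le s$.*

**Proof.** Put $\mathcal E=\|M(G_\varepsilon,x)-x-\alpha\|$. We first show that

$$\lim_{L\to\infty}\limsup_{\varepsilon\to0}\mathbb P(\mathcal E>L\varepsilon^p)=0.\tag{12}$$

Let $\mathcal G$ be the space of polynomial maps of degree at most $D$. Let $\mathcal S_N$ consist of those $G\in\mathcal G$ such that

$$\|M(G,y)-\chi^*\|\le N\|y-\chi^*\|^p$$

for every simple zero $\chi^*$ of $G$ and every $y$ with $\|y-\chi^*\|\le1/N$. A polynomial map has finitely many simple zeros, so $\mathcal S_N$ increases to $\mathcal G$. The complement of $\mathcal S_N$ is a projection of a Borel set, so $\mathcal S_N$ is Lebesgue measurable.

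The smooth map $(x,\Phi)\mapsto G_0=\Phi(\cdot-x)$ acts between spaces of equal dimension. Its derivative is

$$(\dot x,\dot\Phi)\mapsto\dot\Phi(\cdot-x)-\Phi'(\cdot-x)\dot x.$$

Evaluation at $x$ shows that this derivative is injective whenever $\Phi'(0)$ is invertible, which holds almost surely. Hence $G_0$ has a density on $\mathcal G$. Since $G_\varepsilon=G_0-\varepsilon e_1$, continuity of translations in $L^1$ gives

$$\mathbb P(G_\varepsilon\in\mathcal S_N)\to\mathbb P(G_0\in\mathcal S_N).$$

On $E_K\cap\{G_\varepsilon\in\mathcal S_N\}$ we have $\mathcal E\le N(2K\varepsilon)^p$ for all sufficiently small $\varepsilon$. Taking $K$ and $N$ large proves (12).

Next, let $\xi$ be the first coordinate of $M(G_\varepsilon,x)-x$, and put $Q(u)=(u_1-\xi)/\sqrt{1+\xi^2}$. Then $\mathcal E\ge|Q(\alpha)|$. Apply Lemma 4 with $n=1$, choosing first $K$ large and then $\delta$ small. We obtain

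$$\liminf_{\varepsilon\to0}\mathbb P(\mathcal E\ge\delta c\,\varepsilon^s)>0.$$

This contradicts (12) if $p>s$. $\square$

**Theorem 3.** *Let a method as in Definition 1 have order $p$ and schedule $(k_1,\dots,k_R)$, and put $k=\sum k_j$. Then:*

*(i) $p\le\prod_{j=1}^R\big(2+(\beta k_j)^{1/d}\big)$;*

*(ii) if $d>k$, then $p\le2^R$;*

*(iii) if the method is one-residual, then $p\le2k+1-\lceil k_1/2\rceil$.*

**Proof.** Write $X\succeq\varepsilon^s$ if

$$\lim_{\delta\to0}\limsup_{\varepsilon\to0}\mathbb P(|X|\le\delta\varepsilon^s)=0.$$

Such relations can be multiplied. For $g,Q$ as in Lemma 4, estimate (11) and $\mathbb P(E_K)\to1$ give

$$g(\alpha)\succeq\varepsilon^s\quad\Longrightarrow\quad Q(\alpha)\succeq\varepsilon^{ns}.\tag{13}$$

This implication is trivial for $n=0$. The polynomial $g_0(u)=u_1$ is $0$-invisible, and $g_0(\alpha)\succeq\varepsilon$ by (10). Below, solutions of linear systems are selected by Gaussian elimination, so all choices are Borel.

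(i) We construct $j$-invisible polynomials $g_j$. Since $V_j$ is not closed under multiplication by polynomials, we also construct polynomials $f_j$ that vanish at zero and have double zeros at all nodes of the first $j$ rounds. Start with $f_0=g_0$. For $j\ge1$,

$$\binom{n_j+d}{d}\ge\frac{(n_j+1)^d}{d!}>dk_j.$$

We can therefore choose polynomials $L_j,Q_j$ of degree at most $n_j$ and coefficient norm one such that:

- $L_j$ vanishes at all nodes of round $j$;
- every query of round $j$, applied to $f_{j-1}Q_j$, returns zero.

Set $f_j=f_{j-1}L_j^2$ and $g_j=f_{j-1}Q_j$. These have the required vanishing properties, bounded coefficient norms and degrees at most $D$.

The polynomials $L_j,Q_j$ depend only on $\mathcal D_{j-1}$. Hence (13) applies to both, with $g=g_{j-1}$. By induction, $g_j(\alpha)\succeq\varepsilon^{s_j}$ and $f_j(\alpha)\succeq\varepsilon^{b_j}$, where $s_0=b_0=1$ and

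$$s_j=b_{j-1}+n_js_{j-1},\qquad b_j=b_{j-1}+2n_js_{j-1}.$$

Clearly $b_j\le2s_j$, so $s_j\le(n_j+2)s_{j-1}$. Lemma 5 gives $p\le s_R$, proving (i).

(ii) Since $k<d$, there is a linear form $L_j$ of coefficient norm one vanishing at all nodes of the first $j$ rounds. It depends only on $\mathcal D_{j-1}$, and $g_j=L_j^2$ is $j$-invisible. By (13), $g_j(\alpha)\succeq\varepsilon^{2^j}$. Apply Lemma 5.

(iii) Let $\xi_1,\dots,\xi_k$ be the first coordinates of the nodes. Choose a sign $\sigma$ and a set $Z$ of $\lceil k_1/2\rceil$ first-round indices with $\sigma\xi_i\le0$ for $i\in Z$. These choices depend only on $x$ and $\varepsilon$. Let $q$ be the polynomial

$$\prod_{i\in Z}(\theta-\xi_i)\prod_{i\notin Z}(\theta-\xi_i)^2,$$

normalized so that $\|q\|_c=1$. Its degree is $N=2k-\lceil k_1/2\rceil$. Since all queries are Jacobian queries, $g(u)=\int_0^{u_1}q(\theta)\,d\theta$ is $R$-invisible. Also $\|g\|_c\le1$.

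If $\varepsilon\le\sigma\alpha_1\le1$, then $q$ does not change sign between $0$ and $\alpha_1$. Equivalence of norms gives

$$|g(\alpha)|=|\alpha_1|\int_0^1|q(\alpha_1\theta)|\,d\theta\ge c|\alpha_1|^{N+1}\ge c\varepsilon^{N+1}.$$

The limit in (10) exceeds $1$ with positive probability, and is below $-1$ with positive probability. Since $\sigma$ is independent of $\Phi$, the event $\varepsilon\le\sigma\alpha_1\le1$ has probability bounded away from zero as $\varepsilon\to0$. Lemma 5 gives $p\le N+1$. $\square$

We can now prove the main result.

**Theorem 4.** *Fix $d,R\ge1$ and let $\beta=d\cdot d!$. For the methods of Definition 1, as $k\to\infty$,*

$$P_d(k,R)=\Big(\frac{\beta k}{R}\Big)^{R/d}\big(1+O(k^{-1/d})\big).\tag{14}$$

*For one-residual methods the following assertions hold.*

*(i) If $R<d$, then $J_d(k,R)$ also satisfies (14).*

*(ii) If $R=d$, then*

$$\frac{2\,d!}{d!+2}\le\liminf_{k\to\infty}\frac{J_d(k,d)}k\le\limsup_{k\to\infty}\frac{J_d(k,d)}k\le2-\frac1{2\beta^d}.$$

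*(iii) If $R>d$, then $2k-O(k^{d/(d+1)})\le J_d(k,R)\le2k$.*

*In particular, $J_d(k,R)/k\to2$ if and only if $R\ge d+1$.*

**Proof.** The function $s\mapsto\log(2+(\beta s)^{1/d})$ is increasing and concave. Hence Theorem 3(i) gives

$$J_d(k,R)\le P_d(k,R)\le\big(2+(\beta k/R)^{1/d}\big)^R.$$

In Theorem 1(i), the budget $k$ allows $n=(\beta k/R)^{1/d}-O(1)$. This proves (14). If $R<d$, the additional cost in Theorem 1(ii) is $O(n^{d-1})$, which proves (i).

If $R=d$, Theorem 1(ii) gives order $(n+1)^d$ at cost at most $(1/d!+1/2)n^d+O(n^{d-1})$. This is the lower bound in (ii). For the upper bound, consider any one-residual schedule with at most $k$ queries. If $k_1\le k/\beta^d$, Theorem 3(i) gives

$$p\le\big(2+\beta^{-1}(\beta k)^{1/d}\big)\big(2+(\beta k)^{1/d}\big)^{d-1}=(1+o(1))k.$$

Otherwise Theorem 3(iii) gives $p\le2k+1-k/(2\beta^d)$.

For (iii), use Theorem 1(ii) with $d+1$ rounds. Its cost is at most $n^{d+1}/2+O(n^d)$, so we may take $n=(2k)^{1/(d+1)}-O(1)$. This gives the lower bound. The upper bound follows from Theorem 3(iii) after empty rounds are deleted. $\square$

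When the dimension exceeds the number of queries, method (6) is nearly optimal.

**Theorem 5.** *There is an absolute constant $C$ such that, for all $R\ge1$ and $d>k\ge1$,*

$$\min\{2^R,\ 2k-C\sqrt k\}\le J_d(k,R)\le\min\{2^R,\ 2k\}.$$

*The lower bound is attained in every real Banach space, at simple zeros of $C^\infty$ operators.*

**Proof.** The upper bound follows from Theorem 3(ii) and (iii). For the lower bound, put $p=\min\{2^R,\lceil2k-C\sqrt k\rceil\}$. If $p\le2$, use Newton's method. Otherwise use (6) with $\nu=2$. By Theorem 2, it needs at most $R$ rounds and at most

$$k-\tfrac C2\sqrt k+\tfrac12+3\sqrt{2k}+2\lceil\log_2(2k)\rceil$$

derivatives. This is at most $k$ if $C$ is large enough. $\square$

**Remark 1.** A one-residual scheme that has order $p$ in every dimension with a fixed schedule therefore needs at least $\lceil\log_2p\rceil$ rounds and $p/2$ Jacobians. Method (6), with $\nu=2$ or $\nu=\lceil\log_2p\rceil$, meets the first bound exactly and the second up to $O(\sqrt p)$. In particular, the Noor–Waseem schedule $(1,2)$ has maximal order four for $d\ge4$, and (3) attains it.

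## 5. Semi-Local Convergence

Higher derivatives were used above to establish the order. The convergence of (6) needs only the first derivative. We use the following conditions H.

$(h1)$ There are $x_0\in B$ and $\Omega\ge0$ such that $\Gamma=G'(x_0)^{-1}$ exists and $\|\Gamma G(x_0)\|\le\Omega$.

$(h2)$ There is $\kappa>0$ such that $\|\Gamma(G'(y)-G'(z))\|\le\kappa\|y-z\|$ for $y,z\in B$.

$(h3)$ With $\lambda=(1+2\pi/\nu)\kappa$, we have $\lambda\Omega\le1/2$.

$(h4)$ The closed ball $U[x_0,u^*]$ lies in $B$, where $u^*=(1-\sqrt{1-2\lambda\Omega})/\lambda$.

The proof adapts Kantorovich's majorant argument [18] to approximate residuals.

**Theorem 6.** *Under conditions H, method (6) is well defined and all its evaluation points lie in $U[x_0,u^*]$. The sequence $\{x_t\}$ converges to the only solution $\chi^*$ of (1) in this ball, and*

$$\|x_t-\chi^*\|\le\frac{\|\Gamma G(x_t)\|}{1-\kappa u^*}.$$

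**Proof.** List the points $z_0,\dots,z_{R-1}$ of all successive steps as $\zeta_0,\zeta_1,\dots$, so that $\zeta_{tR}=x_t$. Let $\varrho_n$ be the vector $r_j$ used at $\zeta_n$. Put

$$f_n=\|\Gamma\varrho_n\|,\qquad s_n=\|\zeta_{n+1}-\zeta_n\|,\qquad \ell_n=\sum_{i<n}s_i,\qquad \psi(u)=\Omega-u+\tfrac\lambda2u^2.$$

We prove by induction that $\ell_n\le u^*$. Suppose this holds up to index $n$. All evaluation points used so far lie in the ball, by convexity. Since $\kappa u^*\le\kappa/\lambda<1$, the Banach lemma shows that $G'(\zeta_i)$ is invertible and

$$(1-\kappa\ell_i)s_i\le f_i\qquad(i\le n).\tag{15}$$

We claim that, for $i<n$,

$$f_{i+1}\le\tfrac\kappa2s_i^2+\gamma_{i+1},\qquad\text{where}\quad\sum_{i=1}^n\gamma_i\le\frac{\pi\kappa}{\nu}\ell_n^2.\tag{16}$$

If $\varrho_{i+1}$ is obtained from the second line of (6), estimate (4) applies and we take $\gamma_{i+1}=0$. Otherwise $\zeta_{i+1}$ is a point $z_a$ or $z_R$. Condition $(h2)$ gives

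$$\|\Gamma(\varrho_i+G(\zeta_{i+1})-G(\zeta_i))\|\le\tfrac\kappa2s_i^2,$$

so we may take

$$\gamma_{i+1}=\|\Gamma(\varrho_i-G(\zeta_i))\|+\|\Gamma(\varrho_{i+1}-G(\zeta_{i+1}))\|.$$

Each of these two terms is bounded by a sum of quadrature errors. In $\sum\gamma_i$, the error of each rule in the second line of (6) occurs at most once. The error of each rule in the third line occurs at most twice. For either family of segments, the sum of the squared lengths is at most $\ell_n^2$. Since all $m_j\ge\nu$, estimate (5) proves (16).

Combining (15) and (16),

$$f_{i+1}\le f_i-s_i+\tfrac\kappa2(\ell_{i+1}^2-\ell_i^2)+\gamma_{i+1}.$$

Summation gives $f_n\le\psi(\ell_n)$. As $\psi$ is convex and $\psi(u^*)=0$,

$$f_n\le(1-\lambda\ell_n)(u^*-\ell_n)\le(1-\kappa\ell_n)(u^*-\ell_n).$$

Now (15) yields $\ell_{n+1}\le u^*$, completing the induction.

Thus $\sum s_n<\infty$, and $\zeta_n$ converges to some $\chi^*\in U[x_0,u^*]$. Moreover, $f_n\le(1+\kappa u^*)s_n\to0$. Since $\varrho_{tR}=G(x_t)$, continuity gives $G(\chi^*)=0$.

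Finally, $\|I-\Gamma G'\|\le\kappa u^*$ on the ball. Hence $\|\Gamma(G(y)-G(z))\|\ge(1-\kappa u^*)\|y-z\|$ there, which gives uniqueness and the error bound. $\square$

**Remark 2.** With $\nu=R=\lceil\log_2p\rceil$, the cost remains $p/2+O(\sqrt p)$ and $(h3)$ becomes

$$\kappa\Omega\le\frac1{2(1+2\pi/R)}.$$

The right side tends to $1/2$ as $p\to\infty$. No criterion of the form $\kappa\Omega\le c$ can have $c>1/2$, because $\kappa u^2/2-u+\Omega$ has no real zero when $\kappa\Omega>1/2$.

## 6. Numerical Examples

**Example 1.** Take the cubic equation $G(u)=u^3-0.9=0$ with $x_0=1$, of the type used in [2]. Here $\chi^*=0.96548938\ldots$, $y_0=29/30$ and $A_0/4=2611/900$. Methods (2) and (3) use the same residual and the same three derivative values. Table 1 shows their first iterates.

**Table 1.** One step from the same data.

| Method | $x_1$ | Error |
|---|---|---|
| (2) | $1-90/2611\approx0.96553045$ | $4.1\times10^{-5}$ |
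| (3) | $29/30-89/75690\approx0.96549082$ | $1.4\times10^{-6}$ |

**Example 2.** For $p=4^a$ and $\nu=2$, method (6) uses exactly $p/2+2\sqrt p-3$ derivatives. Table 2 compares this number with the lower bound $p/2$. That bound is also the number of successive derivative evaluations in Brent's scalar method of the same order.

**Table 2.** Cost of one step of method (6).

| Order $p$ | Rounds | Derivatives | $p/2$ |
|---|---|---|---|
| 4 | 2 | 3 | 2 |
| 16 | 4 | 13 | 8 |
| 64 | 6 | 45 | 32 |
| 256 | 8 | 157 | 128 |
| 1024 | 10 | 573 | 512 |

## 7. Conclusions

For fixed dimension and number of rounds, we have found the leading asymptotics of the maximal order of parallel methods using function values and Jacobians. When only one residual is available, as in the Noor–Waseem method, there is a threshold: two orders per Jacobian are asymptotically attainable exactly when the number of rounds exceeds the dimension. In Banach spaces, method (6) combines the least number of rounds possible in all dimensions, an asymptotically least number of derivatives, and an asymptotically optimal Kantorovich constant.

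The results count evaluations in exact arithmetic. They do not address rounding errors or the cost of linear algebra. We have not determined the leading constant of $J_d(k,d)$, or whether the term $\sqrt k$ in Theorem 5 is necessary.
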